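# Influence-Optimistic Bounds Are Nearly Tight at Every Horizon in Weakly Coupled Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliehoek, Spaan and Witwicki bounded the optimal value of a large factored Dec-POMDP by a sum of local values, each computed under optimistic assumptions about the rest of the system. Their theorem leaves the error of this bound open, and its sub-problems span the entire horizon. We give a two-sided version that permits cuts in both space and time. Under a weak-coupling condition on the transition tables, we bound the error against all history-dependent decentralized policies, without discounting. On a chain or grid with $n$ sites, horizon $h$ and blocks of side $L$, the error of the original bound is $O(nh\log^2L/L)$. This rate is optimal up to the logarithms. Cutting time into windows of length $T$ adds $O(nh\log T/T)$. On networks of subexponential growth, a policy and an upper bound within $\varepsilon nh$ of each other can therefore be computed in $O_\varepsilon(n)$ arithmetic operations, whatever the horizon. The proof shows how to restart any decentralized policy without communication.

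## 1 Introduction

A team of agents acting on private, noisy observations is commonly modeled as a decentralized partially observable Markov decision process (Dec-POMDP). Even approximate planning in this model is NEXP-hard [2]. Large instances are therefore solved heuristically, and upper bounds are needed to judge the results.

Oliehoek, Spaan and Witwicki [1] supplied such bounds for problems whose value function does not factor. They divide the rewards among small sub-problems and grant each the most favorable outside influence. Their main theorem states that the resulting *influence-optimistic* values sum to at least the optimal value. Three issues remain: 1) the theorem does not limit the overestimate; 2) it provides no policy that comes close to the bound; and 3) each sub-problem has a number of policies that is doubly exponential in the horizon.

If the sub-problems are much wider than the horizon is long, the first two issues are easy, since outside influence has no time to reach most rewards. Long horizons are different. Even when the states forget their past quickly, the agents need not. They can detect a faint signal, remember it and pass it on, so a policy can carry a disturbance at the boundary arbitrarily far.

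We resolve all three issues for weakly coupled networks of subexponential growth. We convert an optimal policy for the most favorable influence into a policy that does almost as well under *every* influence. The new policy repeatedly discards its memory and restarts from an invented past, less often at sites farther from the boundary. The main difficulty is that an invented past is not correctly correlated with the true hidden state, and a policy may amplify this mismatch. We show that it can be canceled by also inventing a thin, random layer of later observations.

Sections 2 and 3 give the model, the sub-problems and our assumptions. Section 4 bounds the error of one sub-problem, and Section 5 derives the main result, Theorem 2. Section 6 tests the rate and the assumptions on examples. Section 7 discusses earlier work, and Section 8 concludes.

## 2 Background

We consider factored Dec-POMDPs whose factors and agents are grouped into *sites*.

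**Definition 1.** A *network* consists of an undirected graph on $n$ sites and the following data. We write $N(i)$ for site $i$ together with its neighbors.

- Site $i$ has a state $x_i$ and zero or more agents, with joint action $a_i$ and joint observation $o_i$. All domains are finite.
- Given the past, the next *values* $z_i'=(x_i',o_i')$ of the sites are independent, with laws
$$F_i(z_i'\mid x_{N(i)},a_{N(i)})=P_i(x_i'\mid x_{N(i)},a_{N(i)})\,O_i(o_i'\mid a_i,x_i').$$
- Site $i$ earns the reward $R_i(x_{N(i)},a_{N(i)})\in[0,1]$ at each stage $t=0,\dots,h-1$.
- The initial state has distribution $b^0$.

Rewards that also depend on $x_i'$ are covered by taking expectations. A policy maps each agent's own observations from stages $1,\dots,t$ to its action at stage $t$. We write $V(\pi)$ for the expected total reward of a joint policy $\pi$, and $V^*$ for its maximum.

Let $\Delta\ge2$ bound $|N(i)|$. Let $g(r)$ be the largest number of sites in a ball of radius $r$, and put
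$$\psi(r)=\frac{\ln(2r\,g(r))}{r}\qquad(r\ge1).$$
Since $g(r)\le\Delta^r$, we always have $\psi\le1+\ln\Delta$. On chains and grids, $\psi(r)=O(\log(2r)/r)$.

## 3 Sub-Problems and Influences

### 3.1 Sub-Problems in Space and Time

A *sub-problem* consists of a block $c$ of sites and a number $T$ of stages. Its *influence sources* $u$ are the states and actions of the sites outside $c$ that are adjacent to $c$.

**Definition 2.** An *exterior* $e$ selects the initial state of the block and, at each stage, selects $u$ as a function of the block's entire history. Let $J(\pi,e)$ be the block's expected reward over $T$ stages when its agents use the decentralized policy $\pi$. The *optimistic* and *pessimistic* values are
$$\hat V_{c,T}=\max_\pi\max_eJ(\pi,e),\qquad \check V_{c,T}=\max_\pi\min_eJ(\pi,e).$$
The values $\hat V^0_{c,T}$ and $\check V^0_{c,T}$ are defined in the same way, except that the initial state is drawn from $b^0$.

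For fixed $\pi$, the best exterior is found by dynamic programming. Let $\vec o$ be the block's observation history, $a_c=\pi(\vec o)$ and $\hat\nu^T=0$. Then
$$\hat\nu^t(x_c,\vec o)=\max_u\Big[\sum_{i\in c}R_i(x_c,a_c,u)+\sum_{z_c'}\prod_{i\in c}F_i(z_i'\mid x_c,a_c,u)\;\hat\nu^{t+1}\big(x_c',(\vec o,o_c')\big)\Big].\tag{1}$$
Replacing the maximum by a minimum defines $\check\nu^t$. Backward induction in (1) gives the following.

**Observation 1.** Suppose that the block runs $\pi$ inside any larger process that supplies the sources $u$. Given the entire past of that process, the block's expected remaining reward lies between $\check\nu^t$ and $\hat\nu^t$.

Equation (1) is the optimistic back-projection of [1], and $\hat V^0_{c,h}$ is the tightest local bound of that paper, IO-Q-Dec-POMDP. If a reward's scope extends beyond $c$, the construction in [1] enlarges the sub-problem to contain it. By Observation 1 this cannot increase the value, so our error bounds cover that variant too. Pessimistic values are suggested in the conclusions of [1].

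### 3.2 Structural Assumptions

Choose $\alpha,\delta\in[0,1]$ such that, for all sites and all arguments,
$$P_i(\cdot\mid x_{N(i)},a_{N(i)})\ge\alpha\,P_i(\cdot\mid\tilde x_{N(i)},a_{N(i)}),\tag{2}$$
$$P_i(\cdot\mid x_i,a_i,u_i)\ge(1-\delta)\,P_i(\cdot\mid x_i,a_i,\tilde u_i).\tag{3}$$
Here $u_i$ lists the states and actions of the neighbors of $i$. Thus $\alpha$ measures how quickly states are forgotten, and $\delta$ measures influence strength. Both inequalities carry over to $F_i$.

**Definition 3.** The network is *weakly coupled* if $\alpha>0$ and
$$\eta:=\min\{\delta,\,1-\alpha\}\le\frac{\alpha^2}{100\Delta^2}.\tag{4}$$

This covers two regimes. In the first, each site is an arbitrary Dec-POMDP with positive transition probabilities, and its neighbors perturb these probabilities slightly. In the second, states have short memory, and the neighbors' actions may have arbitrarily strong effects. In both, the tables $O_i$ and $R_i$ are arbitrary and policies are unrestricted.

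## 4 Local Error Bounds

Throughout this section the network is weakly coupled and the sub-problem $(c,T)$ is fixed. Let $d_i$ be the distance from $i\in c$ to the nearest site outside $c$, possibly infinite. Put
$$r_i=\min\{d_i,\,8\Delta T\},\qquad\sigma=\frac1{4\Delta}.$$
Fix a pair $(\pi,e)$ that attains the optimistic value, and call the process it generates the *ideal process*. We will imitate this process on separate regions of space-time.

### 4.1 A Decomposition into Cells

A *node* is a pair $v=(i,t)$ with $i\in c$ and $0\le t<T$. It carries the value $z_v$, which at stage 0 is just a state. Its *parents* are the nodes $(j,t-1)$ with $j\in N(i)\cap c$. The nodes of one site form a *column*.

Map the node $(i,t)$ to the point $(\xi,\zeta)=(t+\sigma r_i,\;t-\sigma r_i)$. Call a dyadic square
$$[p\ell,(p+1)\ell)\times[q\ell,(q+1)\ell),\qquad p,q\in\mathbb Z,\quad \ell\in2^{\mathbb Z},$$
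*admissible* if $p-q\ge2$. In such a square, $\xi-\zeta>\ell$. Since $\xi>\zeta$ at every node, each node maps into a unique maximal admissible square. The next larger dyadic square is not admissible, so
$$\ell<2\sigma r_i<4\ell.\tag{5}$$

For a maximal square with $\ell\ge1$, the nodes with $t\ge1$ that map into it form a *cell* $Q$. Explicitly, $Q=\{(i,t):f(i)\le t<f^+(i)\}$, where
$$f(i)=\max\{p\ell-\sigma r_i,\;q\ell+\sigma r_i,\;1\},$$
$$f^+(i)=\min\{(p+1)\ell-\sigma r_i,\;(q+1)\ell+\sigma r_i,\;T\}.$$
The *height* of a node relative to $Q$ is $H(i,t)=t-f(i)$.

**Lemma 1.**

- (a) A cell spans at most $\ell$ consecutive stages, and its sites satisfy $d_i\ge r_i>4\ell$.
- (b) From parent to child, $H$ increases by 1 within a column, and otherwise by an amount in $[1-\sigma,1+\sigma]$. An ancestor of a node of $Q$ belongs to $Q$ exactly when its height is nonnegative.
- (c) If $(i,t)\in Q$ is neither first nor last in its column of $Q$, then $N(i)\times\{t\}\subseteq Q$.
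- (d) If $r_i\ge8\Delta$, then all nodes $(i,t)$ with $t\ge1$ lie in cells, and they meet at most $40\Delta T/r_i$ cells.

*Proof.* Part (a) follows from $t=(\xi+\zeta)/2$, from (5) and from $\sigma\le1/8$. Parts (b) and (c) hold because $f$ and $f^+$ change by at most $\sigma$ between adjacent sites.

For (d), inequality (5) shows that every square met by the column has side greater than $\sigma r_i/2\ge1$. Let $\ell_0$ be the smallest such side. The square changes only when $\xi$ or $\zeta$ passes a multiple of $\ell_0$. Hence the number of squares is at most $3+2T/\ell_0\le3+16\Delta T/r_i\le40\Delta T/r_i$. ∎

The *context* $\omega$ of a cell $Q$ consists of the values at all ancestors of $Q$ outside $Q$. For $v=(i,t)$, let $F_v$ denote $F_i$ evaluated at the parents' states and at the actions that $\pi$ prescribes for the parents.

**Lemma 2.** In the ideal process, the conditional law of $(z_v)_{v\in Q}$ given $\omega$ is $\mu_\omega=\prod_{v\in Q}F_v$.

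*Proof.* Let $t_0$ be the stage before the first stage of $Q$. Let $E$ consist of $Q$ and its ancestors at stages after $t_0$. By Lemma 1(a), all sites of $E$ have all their neighbors in $c$. Thus, given the history through $t_0$, the values on $E$ have law $\prod_{v\in E}F_v$, whatever the exterior does later. By Lemma 1(b), no node of $E\setminus Q$ has an ancestor in $Q$. Conditioning also on the values in $E\setminus Q$ therefore leaves $\prod_{v\in Q}F_v$. This depends on the conditioning only through $\omega$. ∎

### 4.2 Restarting from a Script

Fix a cell $Q$ and a context $\omega$.

**Definition 4.** A *script* $s$ consists of a set $A\subseteq Q$ and a value $y_v$ for each $v\in A$. Its *reference process* generates values $z_v$ and a *record* $y_v$ on $Q$, in temporal order:

- the value $z_v$ at $v=(i,t)$ is drawn from $F_i$, given the states in the parents' $z$-values and the parents' actions;
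- the record $y_v$ is the scripted value if $v\in A$, and is $z_v$ otherwise;
- the actions at $v$ are obtained by applying $\pi$ to the recorded observations in its column, up to and including $v$.

Outside $Q$, values, records and actions are taken from $\omega$.

A script changes only what the agents pretend to have observed. The physical states continue to follow the model.

For an integer $m\ge4$, call $B=\{v\in Q:H(v)<m\}$ the *buffer*. If the buffer is scripted, the actions in it are predetermined, which gives the physical states time to forget their past. In general, scripting only the buffer would distort the law of the record. The next lemma removes this distortion exactly.

**Lemma 3.** There is a random script with $A\supseteq B$ such that the record, averaged over the script, has law $\mu_\omega$, and
$$\Pr(v\in A)\le\frac{12}{\alpha^2}\Big(1+\frac\alpha2\Big)^{-(H(v)-m)}\qquad\text{for all }v\in Q\setminus B.$$

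*Proof.* See Appendix A. ∎

### 4.3 Executing a Script

The agents *execute* $(\omega,s)$ on $Q$ if, at the nodes of $Q$, they apply $\pi$ to the following observations: those of $\omega$ before the cell, those of $s$ on $A$, and their actual observations on $Q\setminus A$. The pair $(\omega,s)$ is fixed in advance, so this needs no communication. The actual past may be unrelated to $\omega$.

When $N(i)\times\{t\}\subseteq Q$, let $\bar R_{i,t}(\omega,s)$ be the expectation of $R_i$ at stage $t$ in the reference process, evaluated at the recorded states and the resulting actions.

**Lemma 4.** Let $\lambda=1-\alpha/2$. Suppose that the agents execute $(\omega,s)$ on $Q$, where $A\supseteq B$ and $N(i)\times\{t\}\subseteq Q\setminus A$. Then, for every exterior and any behavior outside $Q$, the actual expected reward at $(i,t)$ is at least
$$\bar R_{i,t}(\omega,s)-2g(\ell)\lambda^{m/2-2}.$$

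*Proof.* Couple the actual and reference processes stage by stage, using a maximal coupling at each node of $Q$. We claim that their values differ at $v\in B$ with probability at most $\lambda^{H(v)/2-1}$.

This is trivial if $H(v)<2$. Otherwise all parents of $v$ lie in $B$, and their actions agree in the two processes. By (2) and (3), the conditional probability of a difference at $v$ is at most $1-\alpha$ if the parent in the same column differs. It is at most $\eta$ if only other parents differ, and zero if none does. Each parent has height at least $H(v)-2$, and $1-\alpha+\eta\Delta\le\lambda$. The claim follows by induction.

Let $Z$ be the set of ancestors of $N(i)\times\{t\}$ with height in $[m-2,m)$. Their sites are within distance $\ell$ of $i$, so $|Z|\le2g(\ell)$. A difference therefore occurs in $Z$ with probability at most $2g(\ell)\lambda^{m/2-2}$.

Suppose that none occurs. Consider, in temporal order, the nodes of height at least $m$ among $N(i)\times\{t\}$ and its ancestors. At each of them the parents' states agree, by induction. So do the parents' actions, because every unscripted node of $Q$ has height at least $m$. The coupling therefore gives equal values at the node. Since $N(i)\times\{t\}$ is unscripted, the actual reward equals the reward computed from the record. ∎

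### 4.4 Assembling the Policy

**Theorem 1.** Let $C=2000\Delta^2/\alpha^3$. In a weakly coupled network,
$$\hat V_{c,T}-\check V_{c,T}\le CT\sum_{i\in c}\psi(r_i),\qquad \hat V^0_{c,T}-\check V^0_{c,T}\le CT\sum_{i\in c:\;d_i<8\Delta T}\psi(d_i).$$

*Proof.* We start with the first inequality. For each cell choose
$$m=\big\lceil4+(4/\alpha)\ln(2\ell g(\ell))\big\rceil,$$
so that the error in Lemma 4 is at most $1/\ell$. Draw the cell's context from its law in the ideal process, and then draw a script by Lemma 3. Let $\pi'$ execute these pairs on all cells and take fixed actions elsewhere. Every outcome of the draws makes $\pi'$ a deterministic decentralized policy.

Suppose that $r_i\ge8\Delta$ and that $(i,t)$ is neither first nor last in its column of a cell. Put
$$Y_{i,t}=\bar R_{i,t}(\omega,s)-\frac1\ell-\sum_{j\in N(i)}\mathbf 1\{(j,t)\in A\}.$$
At all other nodes put $Y_{i,t}=0$. Under every exterior, the expected reward of $\pi'$ at $(i,t)$ is at least $Y_{i,t}$, since either Lemma 4 applies or $Y_{i,t}\le0$. Consequently
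$$\check V_{c,T}\ge\sum_{i,t}\mathbf E\,Y_{i,t}.$$

Let $J_{i,t}$ be the expected reward at $(i,t)$ in the ideal process, so that $\sum_{i,t} J_{i,t}=\hat V_{c,T}$. Lemmas 2 and 3 give $\mathbf E\,\bar R_{i,t}=J_{i,t}$. By Lemma 3, a column of a cell contains at most $m+36/\alpha^3$ scripted nodes in expectation. For a site with $r_i\ge8\Delta$, the sum of $J_{i,t}-\mathbf E\,Y_{i,t}$ over its nodes in one cell is therefore at most
$$2+1+\Delta\Big(m+\frac{36}{\alpha^3}\Big).$$
The terms account for the two end nodes, the errors $1/\ell$, and the scripted nodes. Put $\Lambda_i=\ln(2r_ig(r_i))\ge1$. As $\ell\le r_i$, the displayed quantity is at most $47\Delta\Lambda_i/\alpha^3$.

Adding 1 for stage 0 and using Lemma 1(d), the total loss at this site is at most
$$1+\frac{40\Delta T}{r_i}\cdot\frac{47\Delta\Lambda_i}{\alpha^3}\le CT\psi(r_i).$$
A site with $r_i<8\Delta$ loses at most $T\le12\Delta T\psi(r_i)$. This proves the first inequality.

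For the second, let the ideal process attain $\hat V^0_{c,T}$, and let $U$ be the set of nodes with $\zeta<0$. This set is closed under taking parents. No dyadic square straddles $\zeta=0$, so each cell is contained in $U$ or disjoint from it. Modify $\pi'$ to follow $\pi$ on $U$, using the actual observations.

Nodes of $U$ with $t\ge1$ have $d_i>4\Delta$, and the initial law is $b^0$. Hence the values on $U$ have their ideal law under every exterior. We may thus take $Y_{i,t}=J_{i,t}$ whenever $N(i)\times\{t\}\subseteq U$. By Lemma 1(c), the earlier estimate remains valid for cells inside $U$. The other cells are treated as before. Sites with $d_i\ge8\Delta T$ now lose nothing. ∎

## 5 Global Bounds

Partition the sites into blocks. Partition the stages into consecutive windows of length $T\le h$, of which the last may be shorter. Each block and window define a sub-problem.

Let $\hat V$ and $\check V$ be the sums of their optimistic and pessimistic values, using $\hat V^0$ and $\check V^0$ in the first window. Let $\check\pi$ use, in each sub-problem, a policy that attains the pessimistic value. Define $d_i$ and $r_i$ relative to the block containing $i$. For $T=h$, the number $\hat V$ is the global bound of [1].

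**Theorem 2.** For every network,
$$\check V\le V(\check\pi)\le V^*\le\hat V.$$
If the network is weakly coupled, then also
$$\hat V-\check V\le2Ch\sum_i\psi(r_i),\tag{6}$$
and, when $T=h$,
$$\hat V-\check V\le Ch\sum_{i:\;d_i<8\Delta h}\psi(d_i).\tag{7}$$

*Proof.* Fix a joint policy, a block and a window. Given the global history at the start of the window, the block's agents follow a decentralized policy of the sub-problem. By Observation 1, their expected reward in the window is at most the optimistic value. Under $\check\pi$ it is at least the pessimistic value. Every reward at every stage belongs to exactly one sub-problem, so summation gives the first chain of inequalities.

Inequality (7) is the second part of Theorem 1, summed over the blocks. For (6), note that both $T/r_i=\max\{T/d_i,\,1/(8\Delta)\}$ and $\ln(2r_ig(r_i))$ are nondecreasing in $T$. Each window, including a shorter last one, therefore contributes at most $CT\sum_i\psi(r_i)$. There are at most $2h/T$ windows. ∎

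The constant $C$ does not depend on $n$, on $h$, or on the numbers of states, actions and observations.

**Corollary 1.** Partition a weakly coupled $D$-dimensional grid or torus into cubes of side $L\ge2$. For every horizon $h$, the bound of [1] satisfies
$$0\le\hat V-V^*=O\Big(nh\,\frac{\log^2L}{L}\Big).$$
With windows of length $2\le T\le h$,
$$\hat V-V(\check\pi)=O\Big(nh\Big[\frac{\log^2L}{L}+\frac{\log T}{T}\Big]\Big).$$
The constants depend only on $D$ and $\alpha$.

*Proof.* Here $g(r)\le(2r+1)^D$, and every finite $d_i$ is at most $L$. For each finite $r$, at most $2Dn/L$ sites have $d_i=r$. Now use $\sum_{r\le L}\psi(r)=O(\log^2L)$ and $\psi(8\Delta T)=O(\log T/T)$ in (7) and (6). ∎

**Corollary 2.** Fix $\Delta$, $\alpha$, a bound on the domain sizes at each site, and a function $\bar g$ with $\ln\bar g(r)=o(r)$. Consider weakly coupled networks with $g\le\bar g$ and a product distribution $b^0$. For each $\varepsilon>0$, one can compute $\check\pi$ and $\hat V$ with
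$$\hat V-\varepsilon nh\le V(\check\pi)\le V^*\le\hat V$$
in $O_\varepsilon(n)$ arithmetic operations, uniformly in $h$. Each agent needs only a stage counter and its last $O_\varepsilon(1)$ observations.

*Proof.* Choose $T_0$ such that $r=8\Delta T_0$ satisfies $2C\ln(2r\bar g(r))/r\le\varepsilon/2$. Put
$$\gamma=\frac{\varepsilon}{4C(1+\ln\Delta)\,\bar g(r)}.$$

We form the blocks by ball growing [20]. In the remaining graph, grow a ball until its next layer has at most $\gamma$ times as many sites as the ball. Remove the ball as a block and repeat. A ball that reaches radius $k$ has at least $(1+\gamma)^k$ sites, so subexponential growth bounds the block sizes independently of $n$.

The layers at which growth stopped contain at most $\gamma n$ sites in total, and every edge between blocks has an endpoint in one of them. Thus at most $\gamma n\bar g(r)$ sites have $d_i<r$. Take $T=\min\{T_0,h\}$. The error is at most $\varepsilon nh$, by (6) if $h>T_0$ and by (7) otherwise.

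Each block has at most three distinct sub-problems: those of the first, the intermediate and the last windows. They have bounded size, and can be solved by enumerating policies and applying (1). ∎

## 6 Analytical Evaluation

The examples in this section use $T=h$.

### 6.1 The Dependence on Block Size

**Proposition 1.** There is a weakly coupled model on a ring such that, for every partition into two or more arcs of length $L\ge2$,
$$\hat V-V^*=\frac{n(h-1)}{2L}.$$

*Proof.* States are binary and initially zero, and $R_i=x_i$. Each site has one agent, who helps either its left or its right neighbor. A site with $k$ helpers moves to state 1 with probability $(1+k)/4$. We may take $\alpha=1$, so (4) holds.

Every policy earns $n/2$ at each stage after the first. In an optimistic sub-problem, all $L$ inside agents and both outside neighbors help sites of the block. It earns $(L+1)/2$ at each such stage. ∎

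The optimistic influence in this example is feasible. Hence any method that separately bounds the best achievable reward of each block has at least this error.

### 6.2 The Role of the Assumptions

**Proposition 2.** Corollary 1 fails if weak coupling is replaced by either of the following:

- (a) inequality (3) with any fixed $\delta>0$;
- (b) inequality (2) with some $\alpha>0$.

In each case there are fixed local tables such that, for every $L$, some instance has $\hat V-V^*\ge nh/4$.

*Proof.* (a) Take a ring divided into at least two arcs. Site $i$ holds a fixed hidden bit $w_i$, and these bits are independent and uniform. Its state also holds a signal, which its agent observes. The next signal equals $w_i\oplus w_{i-1}\oplus a_{i-1}$ with probability $(1+\beta)/2$, and the opposite bit otherwise. The reward is $\mathbf 1\{a_i=w_i\}$. Inequality (3) holds for $\beta=\delta/2$.

Flipping all hidden bits preserves the law of the observations and actions under any policy. Hence $V^*=nh/2$.

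In an arc, let the exterior set the left neighbor's bit and action to zero. Let the $k$th agent take a majority vote over stages $(k-1)M+1,\dots,kM$ and play the result from then on. By Hoeffding's inequality, all $L$ agents are correct from stage $LM$ onward with probability at least $1-Le^{-\beta^2M/2}$. With $M=\lfloor\sqrt h\rfloor$, this gives $\hat V/(nh)\to1$ as $h\to\infty$.

(b) Use binary states, no agents and $R_i=x_i$. Each site of a square lattice adopts the majority of its own state and those of its northern and eastern neighbors. The result is flipped with probability $\beta<1/2$. Then (2) holds with $\alpha=\beta$. Toom's theorem [21] states that, for sufficiently small $\beta$, this process on $\mathbb Z^2$ started from all zeros has $\Pr(x_i^t=1)\le1/4$ for all $i$ and $t$. On a torus whose side is a large multiple of $L$ exceeding $2h$, the all-zero start therefore gives $V^*\le nh/4$.

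Let the exterior of an $L\times L$ block set all sources to 1. The block is then a finite Markov chain with positive transition probabilities, so its long-run average reward does not depend on its start. Started from all ones, it dominates the process on $\mathbb Z^2$ started from all ones, by monotonicity. By symmetry, the latter has marginals at least $3/4$. Thus $\hat V\ge nh/2$ for large $h$. ∎

## 7 Related Work

**Bounds for large Dec-POMDPs.** The closest work is [1], whose Theorem 3 gives $V^*\le\hat V$ for $T=h$ and general factored models. Its experiments suggest that larger sub-problems and weaker influences yield tighter bounds. Theorem 2 adds cuts in time and, under weak coupling, a proven error rate together with a policy that attains it. Earlier scalable guarantees mostly rely on factored value functions [3, 4]. Congeduti, Mey and Oliehoek [5] bound the loss of one agent's best response under an approximate influence. Their bound holds the other policies fixed and scales with $h^2$.

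**Locality in networked control.** Spatial decay of value functions is known for localized policies with discounting [6], and for average rewards under a bound on interactions [7]. The latter result concerns memoryless policies and yields approximate stationary points. Qu and Li [8] approximate the best memoryless local policy on directed trees. Recent work gives policy-dependent locality certificates [9], error bounds for splitting teams in discounted MDPs [10], and convergence of decentralized values on sparse graphs when sites interact only through costs [11]. To our knowledge, no earlier guarantee for transition-dependent networks is uniform in both the number of agents and the undiscounted horizon while comparing against all history-dependent decentralized policies.

**Forgetting under partial observation.** Kara and Yüksel [12] derive near-optimal finite-memory policies for a single agent from filter stability. Rebeschini and van Handel [13] use bounds on local transition densities, similar to (2), to obtain dimension-free results for uncontrolled filtering. Our cuts in time are an optimistic form of periodic information sharing [14].

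**Techniques.** The cells come from Whitney's decomposition [19], applied in tilted space-time coordinates. Lemma 3 draws on Nummelin's splitting of a kernel [15] and on the exploration of ancestors in perfect simulation [16]. Its repeated local repairs resemble the algorithm of Moser and Tardos [17], and its height estimate resembles Lipschitz percolation [18]. What we add is the construction that uses these ideas to restart a decentralized policy with randomness fixed before execution.

## 8 Conclusions

In weakly coupled networks of subexponential growth, optimistic and pessimistic local values enclose the optimum to any prescribed error per site and stage. The sub-problems required do not grow with the network or with the horizon.

The guarantee has limits. Observations must depend only on the observing site's state and action, and (4) must hold. This excludes the fire-fighting benchmark of [1]. The constants are large, and enumerating policies takes time doubly exponential in the window length. It remains open whether the factor $\log^2L$ can be removed.

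## Appendix A: Proof of Lemma 3

All nodes in this appendix belong to $Q$. Inputs from outside $Q$ are constants given by $\omega$. An *edge* joins a parent to a child, and $v^-$ denotes the parent of $v$ in its own column.

**Configurations.** A *configuration* is a script together with a set of *pins*. A pin on an edge $w\to v$ is a fixed state that $v$ uses in place of the state in $z_w$. In all other respects, the process of a configuration is as in Definition 4.

The configuration with an empty script and no pins has record law $\mu_\omega$. We modify it by random operations that preserve the averaged record law. Our aim is a configuration with $A\supseteq B$ and no pins.

In a given configuration, let $\tilde F_v$ be the kernel used at $v$, and let $F_v$ be that kernel with the pins into $v$ removed. Both are functions of earlier $z$-values. Call a kernel *narrow* if it depends only on earlier $z$-values in the node's own column. Let the superscript $\circ$ mean that the states and actions of all neighboring sites are replaced by fixed defaults. Then $\tilde F_v^\circ$ and $F_v^\circ$ are narrow. By (3),
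$$\tilde F_v=(1-\delta)\tilde F_v^\circ+\delta W_v\tag{8}$$
for some kernel $W_v$, which depends only on earlier values in the parents' columns.

**Freezing.** This operation starts from a set of *roots*. Independently label each node *narrow* with probability $1-\delta$ and *wide* otherwise, and give it the corresponding kernel in (8). We also allow a single root to have a prescribed kernel and label, provided that the kernel is narrow if the label is. In that case, "the current process" below uses the prescribed kernel at the root.

Let $S$ be the smallest set that contains the roots, contains $v^-$ whenever it contains $v$, and contains all parents of its wide nodes. The selected kernels on $S$ depend only on $z_S$. Sample $z_S$ from their product, and update the configuration as follows:

1. Add $S\setminus A$ to the script, with the sampled values.
2. Pin every unpinned edge from $S$ to $Q\setminus S$ to the sampled state of its source.
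3. Erase all pins on edges that end in $S$.

We claim that the averaged record law of the result is the record law of the current process. The event $\{S=S_0\}$ depends only on the labels in $S_0$. Given $S$, its labels and $z_S$, the other labels thus keep their original independent laws. Averaging over them shows that, in the current process, the values outside $S$ have conditional law $\prod_{v\notin S}\tilde F_v$ with $z_S$ held fixed.

The new configuration gives the same law to these values and the same record on $S$. Its process redraws $z_S$, but this has no effect on the record, because all of $S$ is scripted and all edges leaving $S$ are pinned. This proves the claim.

**Unpinning.** Let $v$ have a pinned incoming edge. We claim that
$$\tilde F_v=(1-\kappa_n-\kappa_w)F_v+\kappa_n\Gamma_n+\kappa_w\Gamma_w\tag{9}$$
for kernels $\Gamma_n,\Gamma_w$ and weights that do not depend on $z$, with these properties:

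- $\Gamma_n$ is narrow and $\kappa_n\le1-\alpha$;
- $\kappa_n=0$ unless the edge $v^-\to v$ is pinned;
- $\kappa_w\le2\eta$.

It suffices to bound $\tilde F_v$ from below by the first two terms, since the remainder then defines $\Gamma_w$. There are three cases.

If $\eta=1-\alpha$, then $\tilde F_v\ge\alpha F_v$ by (2). Take $\kappa_n=0$ and $\kappa_w=\eta$.

If $\eta=\delta<1-\alpha$ and $v^-\to v$ is not pinned, then $\tilde F_v\ge(1-\delta)F_v$ by (3). Take the same weights.

If $\eta=\delta<1-\alpha$ and $v^-\to v$ is pinned, then (2) gives $\tilde F_v^\circ=\alpha F_v^\circ+(1-\alpha)\Gamma_n$ with $\Gamma_n$ narrow. Applying (3) twice,
$$\tilde F_v\ge(1-\delta)\tilde F_v^\circ\ge(1-\delta)^2\big(\alpha F_v+(1-\alpha)\Gamma_n\big).$$
Take $\kappa_n=(1-\delta)^2(1-\alpha)$ and $\kappa_w=1-(1-\delta)^2\le2\eta$.

An *attempt* at $v$ selects one term of (9) according to its weight. If it selects $F_v$, it erases the pins into $v$. Otherwise it freezes from the single root $v$, using $\Gamma_n$ with the label narrow or $\Gamma_w$ with the label wide. The law of the process is affine in the kernel at $v$, so an attempt preserves the averaged record law. In every case it erases all pins into $v$.

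**The procedure.** First freeze from the roots $B$. Since $B$ is closed under taking parents in $Q$, this gives $S=B$. Then, while any pin remains, make an attempt at the first node, in a fixed order, that has a pinned incoming edge.

**Counting.** Stop the procedure after at most $M$ attempts. Define the following expected counts, all of which are finite:

- $\phi_{\rm in}(v)$ counts the freezes with $v\in S$;
- $\phi_{\rm top}(v)$ counts the freezes in which $v$ is the latest node of its column in $S$;
- $\phi_{\rm wide}(v)$ counts the freezes in which $v\in S$ is wide;
- $\phi_{\rm try}(v)$ counts the attempts at $v$.

Taking all counts to be zero outside $Q$, we have
$$\phi_{\rm in}(i,t)=\sum_{k\ge0}\phi_{\rm top}(i,t+k),\tag{10}$$
$$\phi_{\rm try}(v)\le\sum_{w\text{ parent of }v}\phi_{\rm in}(w),\tag{11}$$
$$\phi_{\rm wide}(v)\le2\eta\,\phi_{\rm try}(v)+\delta\,\phi_{\rm in}(v),\tag{12}$$
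$$\phi_{\rm top}(v)\le\mathbf 1\{v\in B\}+(1-\alpha)\phi_{\rm top}(v^-)+2\eta\,\phi_{\rm try}(v)+\sum_{w\text{ child of }v}\phi_{\rm wide}(w).\tag{13}$$

Equation (10) holds because $S$ meets each column of $Q$ in an initial segment. For (11), each attempt at $v$ erases a pin that was created by a freeze containing a parent of $v$.

In (12), the first term covers the freezes started by an attempt at $v$. In any other freeze, the roots and the labels at later stages determine whether $v\in S$, so this event is independent of the label of $v$.

For (13), the latest node of a column in $S$ is a root or has a wide child in $S$. The first term covers the initial roots, and the third covers wide roots of later freezes. A narrow root of a later freeze arises with probability at most $1-\alpha$, and only from an attempt that erases a pin on $v^-\to v$. Each such pin was created by a freeze counted in $\phi_{\rm top}(v^-)$.

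**Solving the inequalities.** Put $\theta=4\Delta$ if $\eta=1-\alpha$, and $\theta=1+\alpha/2$ otherwise. In both cases
$$\theta\ge1+\frac\alpha2,\qquad\frac\theta{\theta-1}\le\frac3\alpha,\qquad\theta^\sigma\le8^{1/8}<\frac43.$$
Define $\|\phi\|=\max_v\theta^{H(v)-m}\phi(v)$. By Lemma 1(b), relations (10)–(13) give
$$\|\phi_{\rm in}\|\le\frac\theta{\theta-1}\|\phi_{\rm top}\|,\qquad\|\phi_{\rm try}\|\le\frac43\Delta\theta\|\phi_{\rm in}\|,\qquad\|\phi_{\rm wide}\|\le\Big(\frac83\eta\Delta\theta+\delta\Big)\|\phi_{\rm in}\|,$$
$$\|\phi_{\rm top}\|\le1+(1-\alpha)\theta\|\phi_{\rm top}\|+2\eta\|\phi_{\rm try}\|+\frac{4\Delta}{3\theta}\|\phi_{\rm wide}\|.$$
Hence $\|\phi_{\rm top}\|\le1+\rho\|\phi_{\rm top}\|$, where
$$\rho=(1-\alpha)\theta+\frac\theta{\theta-1}\Big(\frac83\eta\Delta\theta+\frac{32}9\eta\Delta^2+\frac{4\delta\Delta}{3\theta}\Big).$$

If $\eta=1-\alpha$, then $\theta/(\theta-1)\le8/7$, and (4) gives
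$$\rho\le19\eta\Delta^2+\frac8{21}<\frac34\le1-\frac\alpha4.$$
Otherwise $\eta=\delta$, and the expression in large parentheses is at most $7\eta\Delta^2$. Then (4) gives
$$\rho\le1-\frac\alpha2+\frac{21\eta\Delta^2}{\alpha}\le1-\frac\alpha4.$$
In both cases $\|\phi_{\rm top}\|\le4/\alpha$ and $\|\phi_{\rm in}\|\le12/\alpha^2$, uniformly in $M$.

Since $Q$ is finite, (11) now bounds the expected total number of attempts uniformly in $M$. The procedure therefore terminates almost surely, in a configuration without pins. This is a script with $A\supseteq B$.

The averaged record law equals $\mu_\omega$ for every $M$, and the probability of not having terminated tends to zero. Hence the final script also has averaged record law $\mu_\omega$. Finally, a node is scripted only if some freeze contains it, so for $v\in Q\setminus B$,
$$\Pr(v\in A)\le\frac{12}{\alpha^2}\,\theta^{-(H(v)-m)}\le\frac{12}{\alpha^2}\Big(1+\frac\alpha2\Big)^{-(H(v)-m)}.\qquad∎$$
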